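\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\tl}{\mathrm{tl}}
\newcommand{\qedb}{\hfill$\blacksquare$}

\begin{document}
\title{Almost-Linear Inapproximability of Protecting One Bus Against False-Data Injection, Unless NP Has Quasi-Polynomial Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator can defend selected state variables against false-data injection by securing some of the meters. Bi and Zhang cast the cheapest defense in the DC model as the minimum measured Steiner tree (MMST) problem and proved it NP-hard. We strengthen this to an almost optimal bound on approximation. There is a constant $\gamma>0$ such that, unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm approximates the MMST problem with $n$ state variables within $n/2^{(\log n)^{1-\gamma}}$. This holds for a single target bus in observable networks of maximum degree three. It also holds for the protection problem with generic line susceptances given in the input, where a simple algorithm achieves ratio $\lceil n/\log n\rceil$. The proof repeats a projection game many times and merges the repetitions with lossless expanders. We also prove that the two problems are equivalent for generic susceptances, and show that they can differ otherwise.
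\end{abstract}

\section{Introduction}
\subsection{Motivations and summary of contributions}
\IEEEPARstart{A}{control} center learns the state of a power grid from remote meters. An attacker who alters their readings consistently with the network equations can shift the estimate without changing the residual \cite{Liu}. Securing enough meters to observe the whole grid prevents this \cite{Bobba}, but it takes one secured meter per state variable. When only a few buses are critical, far fewer meters may suffice.

Bi and Zhang \cite{BZ} studied how to find the smallest such set. They formulated the task as the MMST problem and proved NP-hardness by noting that it contains the Steiner tree problem. They also gave exponential-time exact methods and a pruning heuristic that performs well on IEEE test systems. Their hardness argument leaves room for optimism, because Steiner trees can be approximated within a constant, and a Steiner tree for one target is a shortest path.

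We show that injection meters remove both advantages. Logarithms are to base two, and QP denotes deterministic time $2^{(\log N)^{O(1)}}$ on inputs of length $N$. Our contributions are the following.
\begin{itemize}
\item We prove that optimal protection is equivalent to the MMST problem for generic susceptances (Theorem 1). The equivalence is stated in \cite{BZ} without this hypothesis, and a four-bus example shows that some hypothesis is needed.
\item We prove that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no efficient algorithm can tell whether one target bus needs $n^{o(1)}$ or $n^{1-o(1)}$ secured meters, for the $o(1)$ terms specified in Theorem 2. The networks have maximum degree three. This is our main result, and it excludes ratio $n^{1-\varepsilon}$ for every $\varepsilon>0$ under the same assumption.
\item We observe that ratio $\lceil n/\log n\rceil$ is achievable for generic susceptances, so the exponent one is exact. Assuming only $\mathrm{P}\ne\mathrm{NP}$, we exclude the smaller ratio $2^{(\log n)^{1-\varepsilon}}$ for the MMST problem.
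\end{itemize}
These are worst-case results. The networks we construct are not required to be planar.

\subsection{Related works}
The link between observability and spanning trees is due to Krumpholz \emph{et al.} \cite{Krumpholz}. Meter protection has been approached by greedy methods \cite{Dan,Kim} and by integer programming \cite{Deng,Sou}. The survey \cite{Survey} reports NP-hardness, exact methods and pruning for the MMST problem. The only earlier inapproximability we know of is the constant factor inherited from Steiner trees \cite{Bern}, which needs many targets.

Two related problems help to locate the difficulty. The first is minimum monotone satisfying assignment. Dinur and Safra \cite{DS} proved it NP-hard to approximate within $2^{(\log N)^{1-o(1)}}$; see \cite{GLRZ} for recent work. A gate, however, works in one direction, while a meter equation can be solved for any of its variables. The second is finding sparse solutions of linear systems. Song recently proved NP-hardness within $N^{1-\varepsilon}$ for the binary closest codeword problem; see the exposition \cite{Gao}. That proof uses algebraic identities among chosen coefficients, whereas an MMST instance specifies only incidences. Finding a smallest dependent set from a generic zero pattern is known to be NP-hard \cite{McCormick,ACM}, by a reduction that gives no large gap.

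Our tools are projection games \cite{ALMSS,Raz,Feige} and the expanders of Guruswami, Umans and Vadhan \cite{GUV}. Our last amplification step follows the use of dispersers by Umans \cite{Umans} and Zuckerman \cite{Zuckerman}. Our merging step resembles the reduction of several claims to one in interactive proofs \cite{GKR}. The additional requirement here is that merging must not reduce the excess of unknowns over equations.

Section II gives the model and the tools. Section III relates protection to trees and to systems of rules. Section IV proves the main theorem. Section V discusses complementary results, and Section VI concludes.

\section{Preliminary}
\subsection{DC measurement model and protection model}
A network is a graph on $n+1$ buses with a reference bus $R$, whose angle is $\theta_R=0$. Line $uv$ has susceptance $b_{uv}>0$. A flow meter on $uv$ reads $b_{uv}(\theta_u-\theta_v)$, and an injection meter at $v$ reads $\sum_u b_{uv}(\theta_v-\theta_u)$. A flow meter \emph{measures} its line, and an injection meter measures all lines at its bus. A meter also measures both ends of each line it measures.

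Let $\bH=\bH(\bb)$ be the measurement matrix, with columns indexed by the set $\mathcal I$ of non-reference buses. We consider observable networks, that is, $\operatorname{rank}\bH=n$. An undetectable attack adds $\bH\mathbf c$ to the readings and $\mathbf c$ to the estimate. Thus a meter set $\cP$ \emph{protects} a nonempty set $\cD\subseteq\mathcal I$ if $\bH_{\cP}\mathbf c=\mathbf0$ implies $c_d=0$ for all $d\in\cD$. Equivalently \cite{BZ},
\begin{equation}\label{rank}
\operatorname{rank}\bH_{\cP}=\operatorname{rank}\bH_{\cP,\mathcal I\setminus\cD}+|\cD|.
\end{equation}
The \emph{protection problem} asks for a smallest such set. Its size is denoted by $\opt(\bb)$.

We call $\bb$ \emph{generic} if every minor of $\bH$ that is a nonzero polynomial in the susceptances is nonzero at $\bb$. Almost every $\bb$ is generic.

\subsection{Projection games and lossless expanders}
A \emph{projection game} consists of a biregular bipartite graph $(V_1,V_2,E)$, a label set for each side, and a map $\pi_e$ from left labels to right labels for each edge $e$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use two published results.

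\textbf{Fact 1} (PCP theorem and parallel repetition \cite{ALMSS,Raz}, in the regular form of \cite{Feige})\textbf{:} For $0<\sigma\le1/2$, a 3-CNF formula of size $\nu$ can be converted in time $\nu^{O(\log(1/\sigma))}$ into a projection game with $(1/\sigma)^{O(1)}$ labels. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\sigma$ of them.

\textbf{Fact 2} (\cite[Theorem 3.3]{GUV})\textbf{:} Let $q$ be a power of two, and let $a,m\ge1$ and $h\ge2$ be integers. There are maps $g_y:\F_q^a\to\F_q^m$ for $y\in\F_q$, computable in time polynomial in $a,m,\log q$ and $\log h$, such that
\[
\sum_y|g_y(Y)|\ge(q-ahm)|Y|\quad\text{whenever }|Y|\le h^m.
\]

We will apply one seed $y$ to many blocks at once. The next lemma uses the standard unique-neighbor argument \cite{SS}.

\textbf{Lemma 1:} Suppose $\sum_y|g_y(Y)|\ge(1-\eta)q|Y|$ whenever $|Y|\le L$. Let $g_y$ act coordinatewise on $p$-tuples. Then every set $\mathcal Z$ of at most $L$ such tuples satisfies
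\[
\sum_y|g_y(\mathcal Z)|\ge(1-2p\eta)q|\mathcal Z|.
\]

\emph{Proof:} Fix a coordinate and let $Y$ be the set of its values in $\mathcal Z$. At least $2|g_y(Y)|-|Y|$ elements of $Y$ are alone in their fiber of $g_y|_Y$. Summing over $y$ shows that some element is alone for at least $(1-2\eta)q$ seeds. Call these seeds good for that element, delete the element, and repeat. If $y$ is good for two distinct elements, it separates them, since both were present when the first was deleted.

Do this for each coordinate. For each tuple, at least $(1-2p\eta)q$ seeds are good in all coordinates. Each $g_y$ is injective on the tuples for which $y$ is good in all coordinates. \qedb

\section{Graphical Characterizations of Optimal Protection}
We first determine when measured trees describe optimal protection. We then realize abstract systems of equations by networks of degree three.

\subsection{Measured trees and generic susceptances}
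\textbf{Definition 1 (measured tree \cite{BZ}):} A tree $T$ in the network and a meter set $\cP$ form a \emph{feasible measured tree} if
\begin{enumerate}
\item the buses of $T$ are exactly those measured by $\cP$;
\item $T$ contains $\cD$ and $R$;
\item some bijection assigns to each edge of $T$ a meter of $\cP$ that measures it.
\end{enumerate}
The MMST problem minimizes $|\cP|$. We denote its optimum by $\tau$.

\textbf{Theorem 1:} Let $\bb$ be generic. The meter set of every feasible measured tree protects $\cD$, and every inclusion-minimal protecting set is the meter set of a feasible measured tree. In particular, $\opt(\bb)=\tau$.

\emph{Proof:} We begin with the criterion of \cite{Krumpholz}. Write $\bH=\mathbf B\operatorname{diag}(\bb)\mathbf A^{\top}$, where $\mathbf A$ is the oriented incidence matrix without row $R$. An entry of $\mathbf B$ is $\pm1$ if the meter measures the line, and zero otherwise. Suppose $U\subseteq\mathcal I$, $|\cP|=|U|$, and $\cP$ measures only buses of $U\cup\{R\}$. By the Cauchy--Binet formula,
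\begin{equation}\label{cb}
\det\bH_{\cP,U}=\sum_T\pm\det\mathbf B_{\cP,T}\prod_{e\in T}b_e,
\end{equation}
where $T$ runs over the spanning trees on $U\cup\{R\}$. The incidence graph between meters and edges of a tree is a forest, so it has at most one perfect matching. Hence (\ref{cb}) is a nonzero polynomial exactly when some $T$ satisfies condition 3). This proves the first assertion.

Now let $\cP$ be a minimal protecting set. By (\ref{rank}) we may treat the susceptances as indeterminates and work over $\mathbb Q(\bb)$. By minimality the rows of $\bH_{\cP}$ are independent. For each $d\in\cD$ there is a vector $\mathbf y$ with
\begin{equation}\label{cert}
\mathbf y^{\top}\bH_{\cP}=\mathbf e_d^{\top},
\end{equation}
and each meter of $\cP$ has a nonzero coefficient for some $d$.

Let $\bH_{\cP}\boldsymbol\theta=\mathbf0$. We claim that $\theta_u=\theta_v$ on every line measured by $\cP$. This is clear if the line has a flow meter in $\cP$. Fix $d$, and let $y_v$ be the coefficient of the injection meter at $v$, or zero if $\cP$ has none there. For a line $uv$ with no flow meter in $\cP$, differentiate (\ref{cert}) with respect to $b_{uv}$ and multiply by $\boldsymbol\theta$. This gives
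\[
(y_u-y_v)(\theta_u-\theta_v)=0.
\]
So $\theta_u=\theta_v$ on every line leaving $W=\{v:y_v\ne0\}$. The injections vanish on $W$, and therefore
\[
0=\sum_{v\in W}\theta_v\sum_ub_{uv}(\theta_v-\theta_u)
=\sum_{uv\subseteq W}b_{uv}(\theta_u-\theta_v)^2.
\]
Evaluating at positive susceptances shows that each difference in the last sum vanishes identically. Varying $d$ proves the claim.

The kernel of $\bH_{\cP}$ thus consists of the vectors with $\theta_R=0$ that are constant on each component of the graph of measured lines. Hence $\cD$ lies in the component of $R$. The matrix is block diagonal over the components, so by minimality all meters belong to this component. If its bus set is $U\cup\{R\}$, then $\bH_{\cP,U}$ has independent rows and trivial kernel. It is square and nonsingular, and (\ref{cb}) supplies the tree. \qedb

\textbf{Remark 1:} Take the cycle $R,u,d,v$ with unit susceptances, injection meters at $R$ and $d$, and a flow meter on $Ru$. The injections read $-\theta_u-\theta_v$ and $2\theta_d-\theta_u-\theta_v$, so these two meters protect $d$. A feasible measured tree must use the meter at $d$ and contain all four buses, so $\tau=3$. Thus for special susceptances, a bus observable from $\cP$ need not lie in a subnetwork observable from $\cP$, as the argument in \cite{BZ} assumes.

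\subsection{Rule systems and their networks}
\textbf{Definition 2 (rule system):} A \emph{rule system} has a finite ordered set of variables, a root variable $x_0$, and a finite set of rules. A rule $\rho$ has a head variable $\hd(\rho)$ and a possibly empty tail $\tl(\rho)$ of later variables. Every variable is the head of some rule, and $x_0$ lies in no tail. The \emph{size} is $\sum_\rho(1+|\tl(\rho)|)$.

A \emph{closed set} is a set $S\ni x_0$ of variables with an injection $\mu$ from $S$ to the rules such that
\[
x\in\{\hd(\mu(x))\}\cup\tl(\mu(x))\subseteq S\quad\text{for all }x\in S.
\]
A variable $x\in S$ is \emph{forward} if $x=\hd(\mu(x))$, and \emph{backward} otherwise. The rules in $\mu(S)$ are \emph{used}. A \emph{derivation} is a closed set with no backward variable.

A rule stands for an equation that is meant to determine its head. Backward variables represent its other possible uses.

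\textbf{Lemma 2:} Given a rule system of size $s$ and an integer $n\ge5s$, one can construct in time polynomial in $n$ a network with $n+1$ buses, maximum degree at most three and one target $d$. It is observable for all positive $\bb$ and has the following properties.
\begin{enumerate}
\item A derivation $(S,\mu)$ gives a feasible measured tree with at most
\[
(1+\lceil\log s\rceil)\sum_{x\in S}\bigl(|\tl(\mu(x))|+2\bigr)
\]
meters. They protect $d$ for all positive $\bb$.
\item A feasible measured tree $(T,\cP)$ gives a closed set of size at most $|\cP|$.
\end{enumerate}

\emph{Proof:} Add a last symbol $*$ and replace each empty tail by $\{*\}$. For each variable and for $*$, build a \emph{cluster}. This is a rooted full binary tree of depth at most $\lceil\log s\rceil$, with one leaf, called a \emph{port}, for each occurrence of the symbol in a rule. All cluster lines have flow meters. The top buses of the clusters of $*$ and $x_0$ are $R$ and $d$.

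Consider a rule with head port $o_0$ and tail ports $o_1,\dots,o_l$. Add a path of new buses $p_1,\dots,p_l$, the lines $p_io_i$, and the line $o_0p_1$. Put injection meters at all $p_i$ and a flow meter on $o_0p_1$. We call these the lines and meters of the rule. No other meter measures these lines.

So far there are at most $5s$ buses. Reach $n+1$ by attaching a flow-metered path to $R$, counted as part of its cluster. All degrees are at most three.

For 1), take the meters of the used rules, and the flow meters on the paths from their ports to the cluster tops. This gives the stated count. Let $T$ consist of the lines of the chosen flow meters and, for each used rule, the lines $p_1p_2,\dots,p_{l-1}p_l,p_lo_l$. Assign the latter to the injection meters at $p_1,\dots,p_l$ in order. After the chosen part of each cluster is contracted, each $x\in S$ has exactly one outgoing path, which ends at a later symbol of $S\cup\{*\}$. Hence $T$ is a tree, and it is feasible.

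Suppose $\mathbf c$ gives zero readings on the chosen meters, with $c_R=0$. It is constant on the chosen part of each cluster. Suppose it vanishes on the tail ports of a used rule. Line $o_0p_1$ carries no flow, so each $c_{p_i}$ is a weighted average of its path neighbors and $c_{o_i}=0$, with positive weight on the latter. Taking the largest $|c_{p_i}|$ shows that all are zero, and then $c_{o_0}=0$. Backward induction on the variables gives $c_d=0$. The same induction with all meters proves observability.

For 2), root $T$ at $R$, and let $S$ be the set of variables whose clusters meet $T$. Then $x_0\in S$ and $|S|\le|\cP|$. For $x\in S$, choose a bus of its cluster nearest to $R$ in $T$. Its parent edge leaves the cluster, so it is a line of a rule containing $x$. Let $\mu(x)$ be that rule.

Suppose $j$ path buses of a rule $\rho$ lie in $T$. Their parent edges, and those of the buses chosen for $\mu^{-1}(\rho)$, are distinct lines of $\rho$. So $\cP$ has at least $j+|\mu^{-1}(\rho)|$ meters of $\rho$. It has at most $j$ injection meters and one flow meter of $\rho$. Therefore $\mu$ is injective. Moreover, if $\rho$ is used, then $\cP$ contains its flow meter and the injection meter of each of its path buses in $T$. The flow meter puts $o_0$ and $p_1$ in $T$. The meter at $p_1$ puts $o_1$ and $p_2$ in $T$, and so on. All variables of $\rho$ are thus in $S$. \qedb

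\section{Hardness of Approximating Optimal Protection}
\textbf{Theorem 2:} There are a constant $\gamma_0>0$ and a deterministic quasi-polynomial-time reduction from 3-SAT with the following properties. Its output is a network with $n+1$ buses, maximum degree three and one target $d$, observable for all positive susceptances. Put $G(n)=2^{(\log n)^{1-\gamma_0}}$.
\begin{enumerate}
\item If the formula is satisfiable, some feasible measured tree has at most $G(n)$ meters, and they protect $d$ for all positive susceptances.
\item Otherwise, every feasible measured tree has at least $n/G(n)$ meters.
\end{enumerate}

\textbf{Corollary 1:} Let $\gamma=\gamma_0/2$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic quasi-polynomial-time algorithm approximates $\tau$ within $n/2^{(\log n)^{1-\gamma}}$, even for one target and maximum degree three. The same holds for $\opt(\bb)$ when generic positive integer susceptances are given in binary.

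\emph{Proof:} For large $n$ the ratio is smaller than the gap $n/G(n)^2$. The Appendix constructs generic susceptances in quasi-polynomial time, and Theorem 1 then gives $\opt(\bb)=\tau$. \qedb

The proof of Theorem 2 has three ingredients. A \emph{test} multiplies the cost by a constant for a satisfiable formula, and by a much larger factor otherwise. Each test also leaves behind an address in the game, and the number of address sequences would soon swamp this gain. A \emph{merge} shortens the addresses while preserving the gain. Finally, an amplification makes the gap nearly as large as the system.

\subsection{Parameters and layered systems}
Let the formula have size $\nu$, padded to exceed a sufficiently large constant. Put $C=\lceil\log\nu\rceil$ and $\Gamma=2^{5C}$, and take the game of Fact 1 with $\sigma=1/(16\Gamma^2)$. Let $K=4^J$ be the least power of four with $K\ge C^5$. This will be the number of tests. Set
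\begin{gather*}
k=2^{5K},\qquad m=5CK,\qquad L=2^m=k^C=\Gamma^K,\\
t_0=\lceil\log(2|E|)\rceil=O(C^2),\qquad\delta=1/(Kt_0).
\end{gather*}
Let $\Delta$ be the least power of two with $\Delta\ge4Km^2/\delta$, so $\Delta=C^{O(1)}$. Put $q=\Delta^2$ and $\Sigma=\F_q^m$. We regard the labels of the game as elements of $\Sigma$, and identify $\F_q$ with $[\Delta]^2$.

Fact 2 with $h=2$ and $a=\Delta m$ gives maps $g_y:\Sigma^\Delta\to\Sigma$. Lemma 1 with $\eta=2m^2/\Delta$ gives
\begin{equation}\label{lossless}
\sum_y|g_y(\mathcal Z)|\ge(1-\delta)q|\mathcal Z|
\end{equation}
for all $\mathcal Z\subseteq(\Sigma^\Delta)^p$ with $p\le K$ and $|\mathcal Z|\le L$.

We describe a rule system by layers of \emph{states} $Q_0,\dots,Q_M$ and integer multiplicities $w_0,\dots,w_M$, with $|Q_0|=w_0=1$. For $i<M$, each state in $Q_i$ has one or more \emph{moves}, and each move has a set of \emph{successors} in $Q_{i+1}$. The variables of layer $i$ are $Q_i\times[w_i]$. A move of $\xi\in Q_i$ gives one rule with head $(\xi,j)$ for each $j\in[w_i]$. Its tail consists of all variables of all successors. Each variable of the last layer has one rule with empty tail.

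Fix a closed set $S$. Let $S_i$ be its part in layer $i$, let $f_i$ count the forward variables in $S_i$, and let $F_i$ be the set of used rules with head in layer $i$. For $i<M$, these rules are matched to the forward variables of layer $i$ and the backward variables of layer $i+1$. Thus $|F_i|=f_i+|S_{i+1}|-f_{i+1}$. Writing $\tl(F_i)$ for the union of their tails, we obtain
\begin{equation}\label{balance}
f_0=1,\qquad f_{i+1}\ge f_i+|\tl(F_i)|-|F_i|.
\end{equation}

A \emph{record of level $j$} consists of an address in $[\Delta]^{2^jt_0}$ and a word in $\Sigma^{4^j}$. Between operations, the states of a layer are all sequences of records with prescribed levels.

\subsection{The test operation}
There are $A=\Delta^{t_0}\ge2|E|$ addresses of level zero. For $c=1,2$, give each vertex of $V_c$ its own set of $\lfloor A/(2|V_c|)\rfloor\ge A/(4|V_c|)$ addresses, all these sets being disjoint. A test starting at layer $i$ appends a record of level zero in two steps.

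\textit{Step 1: Choice of an edge.} A state $\xi$ has one move, whose successors are $(\xi,e)$ for all $e\in E$. Set $w_{i+1}=\lceil2w_i/|E|\rceil$.

\textit{Step 2: Choice of a label.} A state $(\xi,e)$ with $e=(u,v)$ has a move for each left label $\alpha$. Its successors are $(\xi,(p,\alpha))$ for all addresses $p$ of $u$, and $(\xi,(p,\pi_e(\alpha)))$ for all addresses $p$ of $v$. Set $w_{i+2}=\lceil8|E|w_{i+1}/A\rceil$.

\textbf{Lemma 3:} If the formula is unsatisfiable, every closed set satisfies $f_{i+2}\ge\Gamma f_i$ across a test.

\emph{Proof:} Fix $\xi\in Q_i$ and consider the rules of $F_{i+1}$ whose head state extends $\xi$. For each of them, with edge $e=(u,v)$ and label $\alpha$, put $\alpha$ in a set $\Lambda(u)$ and $\pi_e(\alpha)$ in a set $\Lambda(v)$. Define
\[
\ell(\xi)=\frac1{|V_1|}\sum_{u\in V_1}|\Lambda(u)|+\frac1{|V_2|}\sum_{v\in V_2}|\Lambda(v)|.
\]
By regularity there are at most $|E|w_{i+1}\ell(\xi)$ such rules. Their tails contain at least $w_{i+2}A\ell(\xi)/4\ge2|E|w_{i+1}\ell(\xi)$ variables. Tails for different $\xi$ are disjoint, so (\ref{balance}) gives
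\begin{equation}\label{test}
f_{i+2}\ge|E|w_{i+1}\sum_\xi\ell(\xi)\ge w_i\sum_\xi\ell(\xi).
\end{equation}

At least $f_i/w_i$ states $\xi$ have a forward variable. Fix one. All $|E|w_{i+1}\ge2w_i$ variables of the states $(\xi,e)$ lie in $S$. They occur in the tails of only $w_i$ rules, so at most half are backward. Hence for at least half of the edges, $(\xi,e)$ has a forward variable, and the lists at the ends of $e$ contain a pair satisfying $e$.

By regularity and Markov's inequality, at most a quarter of the edges have $|\Lambda(u)|+|\Lambda(v)|>4\ell(\xi)$. On the other edges, $|\Lambda(u)||\Lambda(v)|\le4\ell(\xi)^2$. Choosing a label independently and uniformly from each nonempty list satisfies an expected fraction at least $1/(16\ell(\xi)^2)$ of the edges. So $\ell(\xi)\ge\Gamma$, and (\ref{test}) completes the proof. \qedb

\subsection{The merge operation}
Suppose the last four records have level $j<J$, and put $t=2^jt_0$. A merge replaces them by one record of level $j+1$ in $t$ steps. After $l$ steps, a state has the form
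\[
(\xi;\ \mathbf y;\ u_1,\dots,u_4;\ z_1,\dots,z_4).
\]
Here $\xi$ holds the earlier records, $\mathbf y\in\F_q^l$, $u_c\in[\Delta]^{t-l}$ and $z_c\in\Sigma^{4^j}$. Initially the pairs $(u_c,z_c)$ are the four records.

Write $u_c=a_cu_c'$, where $a_c$ is the first digit. A move chooses, for each symbol of each $z_c$, a block in $\Sigma^\Delta$ whose entry number $a_c$ is that symbol. Let $Z$ be the resulting tuple of $4^{j+1}\le K$ blocks. The successors are
\begin{equation}\label{succ}
(\xi;\ \mathbf yy;\ u_1',\dots,u_4';\ g_y(Z)),\qquad y\in\F_q.
\end{equation}
If this step starts at layer $i$, set $w_{i+1}=\lceil\Delta^2w_i/(1-\delta)\rceil$.

After $t$ steps the $u_c$ are empty. The new record has address $\mathbf y\in[\Delta]^{2t}$ and word $z_1z_2z_3z_4$. Thus a merge halves the total address length of the four records.

\textbf{Lemma 4:} Every closed set with $|S|\le L$ satisfies $f_{i+1}\ge f_i$ across a merge step.

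\emph{Proof:} Call $(\xi,\mathbf y,u_1',\dots,u_4',Z)$ the \emph{content} of a move. A content and the four digits $a_c$ determine both the state and the move. So if the rules of $F_i$ have $N$ distinct contents, then $|F_i|\le\Delta^4w_iN$.

Group these contents by $(\xi,\mathbf y,u_1',\dots,u_4')$. Each group has at most $|S|\le L$ members, and different groups have disjoint successors. By (\ref{lossless}) and (\ref{succ}),
\[
|\tl(F_i)|\ge w_{i+1}(1-\delta)\Delta^2N\ge\Delta^4w_iN\ge|F_i|.
\]
Now apply (\ref{balance}). \qedb

\subsection{Combining tests and merges}
Let $\mathrm{Build}(0)$ be one test. Let $\mathrm{Build}(j+1)$ be four successive runs of $\mathrm{Build}(j)$, followed by a merge. Let $\mathcal S_0$ be the system obtained by running $\mathrm{Build}(J)$ from the empty sequence.

\textbf{Proposition 1:} The system $\mathcal S_0$ can be constructed in time $2^{C^{O(1)}}$. If the formula is satisfiable, it has a derivation of size at most $k$. Otherwise every closed set has size at least $L=k^C$.

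\emph{Proof:} There are $K$ tests. The number of merge steps is
\[
\sum_{j<J}4^{J-1-j}2^jt_0\le Kt_0/2,
\]
so $M\le2K+Kt_0/2$. If the formula is unsatisfiable and $|S|\le L$, Lemmas 3 and 4 give $|S|\ge f_M\ge\Gamma^K=L$. This proves the last assertion.

Define the \emph{position} of a state by erasing all its words. Let $n_i$ be the number of positions in layer $i$. Before the last layer there are at most four records of each level $j<J$, and possibly one game edge. Merge steps decrease the number of address digits. Since $|E|\le\Delta^{t_0}$, in every layer
\[
n_i\le\Delta^{4t_02^J}=\Delta^{4t_0\sqrt K}.
\]
The ratio $n_{i+1}/n_i$ is $|E|$, $A/|E|$ or $\Delta^{-2}$ for the two test steps and a merge step, respectively. Hence
\[
n_{i+1}w_{i+1}\le\lambda_in_iw_i+n_{i+1},
\]
with $\lambda_i=2$, $8$ or $1/(1-\delta)$, respectively. The product of all $\lambda_i$ is at most $16^K(1-\delta)^{-Kt_0/2}\le2\cdot16^K$. Therefore
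\begin{equation}\label{small}
\sum_{i=0}^Mn_iw_i\le2(M+1)^2\,16^K\Delta^{4t_0\sqrt K}\le2^{5K}=k.
\end{equation}
The last inequality holds because $t_0\log\Delta=O(C^2\log C)=o(\sqrt K)$. In particular, all $w_i\le k$. States and moves have descriptions of $C^{O(1)}$ bits, which gives the construction time.

Suppose now that a labeling satisfies every edge. We define a table $\phi_j$ from addresses to words at each level. Let $\phi_0(p)$ be the label of the vertex owning $p$, or a fixed symbol if $p$ has no owner. Given $\phi_j$, put $\psi_j(\varnothing,u)=\phi_j(u)$ and
\[
\psi_j(\mathbf yy,u')=g_y\bigl((\psi_j(\mathbf y,au'))_{a\in[\Delta]}\bigr),
\]
where $g_y$ is applied separately at each place of the word. For $\mathbf y\in\F_q^{2^jt_0}$, put $\phi_{j+1}(\mathbf y)=\psi_j(\mathbf y,\varnothing)$.

Call a state \emph{honest} if its records agree with these tables and, during a merge of level $j$, each $z_c$ equals $\psi_j(\mathbf y,u_c)$. There is exactly one honest state at each position. Every honest state before the last layer has a move with only honest successors. In a test, use the satisfying labeling. In a merge, use the blocks formed from $(\psi_j(\mathbf y,au_c'))_{a\in[\Delta]}$. The variables of the honest states thus form a derivation, and (\ref{small}) bounds its size. \qedb

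\subsection{Amplification and proof of Theorem 2}
The size $s_0$ of $\mathcal S_0$ is much larger than $L$. We now connect copies of $\mathcal S_0$ so that this overhead is paid only once.

Put $r=\lceil\log s_0\rceil=C^{O(1)}$, $m'=Cr$ and $a'=m'+1+r$. Let $q'$ be the least power of two with $q'\ge a'km'+2$. Then
\[
q'\le kC^{O(1)}\le k^{1+1/C}.
\]
Let $\Omega=\F_{q'}^{m'+1}$ be a set of \emph{names}. Encode pairs $(\omega,\rho)$ of a name and a rule of $\mathcal S_0$ injectively in $\F_{q'}^{a'}$. Take the maps $g'_y$ of Fact 2 with parameters $q',a',m'$ and $h=k$, and put
\[
\mathcal N(\omega,\rho)=\{(y,g'_y(\omega,\rho)):y\in\F_{q'}\}\subseteq\Omega.
\]
For any $p\le k^{m'}=L^r$ distinct pairs, the union of these sets has at least $2p$ names.

The system $\mathcal S$ has $r$ stages. Stage one is a single copy of $\mathcal S_0$ with a fixed name, and its root is the root of $\mathcal S$. Each later stage has one copy for each name. In stage $i<r$, enlarge the tail of rule $\rho$ in copy $\omega$ by the roots of the copies of stage $i+1$ named in $\mathcal N(\omega,\rho)$.

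\textit{Step 1: Unsatisfiable formulas.} Let $S$ be a closed set of $\mathcal S$ with $|S|\le L^r$, and let $p_i$ count its used rules in stage $i$. Call a copy \emph{live} if its root is a forward variable of $S$. The other variables of a copy occur only in that copy's rules. So $S$ restricts to a closed set of $\mathcal S_0$ in each live copy, and uses at least $L$ rules there. In particular, $p_1\ge L$.

For $i<r$, the used rules of stage $i$ put at least $2p_i$ roots of stage $i+1$ in $S$. A backward root is matched to a rule of stage $i$, so at most $p_i$ roots are backward. At least $p_i$ copies are therefore live, and $p_{i+1}\ge Lp_i$. It follows that every closed set has size at least $L^r=k^{Cr}$.

\textit{Step 2: Satisfiable formulas.} Use the derivation of Proposition 1 in the first copy, and in each copy whose root is required by a used rule. Stage $i$ needs at most $(kq')^{i-1}$ copies. The result is a derivation of size at most $(kq')^r\le k^{3r}$.

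\textit{Step 3: The network.} We have $|\Omega|\le k^{(C+1)r+2}$, and $\mathcal S$ has size $s\le r|\Omega|s_0(1+q')$. Both $r$ and $k$ tend to infinity with $\nu$, and $s_0\le2^r$. So for large $\nu$,
\[
5s\le n:=k^{(C+2)r}.
\]
Apply Lemma 2 with this $n$. Tails have at most $s_0+q'$ elements. For a satisfiable formula we obtain a tree with at most
\[
k^{3r}(s_0+q'+2)(1+\lceil\log s\rceil)\le k^{4r}=n^{4/(C+2)}
\]
meters, which protect $d$ for all positive $\bb$. For an unsatisfiable formula,
\[
\tau\ge k^{Cr}=n^{1-2/(C+2)}.
\]
Finally, $\log n\le C^\beta$ for an absolute constant $\beta\ge1$. The reduction thus takes quasi-polynomial time. For large $\nu$ we have $4/(C+2)\le(\log n)^{-1/(2\beta)}$, so Theorem 2 holds with $\gamma_0=1/(2\beta)$. \qedb

\section{Discussions of Complementary Results}
\subsection{An approximation algorithm}
A standard partition argument (see, e.g., \cite{Halldorsson}) gives an upper bound with the same exponent as Corollary 1.

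\textbf{Proposition 2:} Given generic rational susceptances and $n\ge2$, one can find in polynomial time a set of at most $\lceil n/\log n\rceil\opt(\bb)$ meters that protects $\cD$.

\emph{Proof:} Divide $\mathcal I$ into $\lceil\log n\rceil$ groups of at most $\lceil n/\log n\rceil$ buses. For each of the at most $2n$ unions $U$ of groups, take a row basis of the meters that measure only buses of $U\cup\{R\}$. It has at most $|U|$ members. Return the smallest of these bases that satisfies (\ref{rank}). An optimal tree has $\tau$ non-reference buses, so it meets at most $\tau$ groups. By Theorem 1 the union of these groups passes the test, and $\tau=\opt(\bb)$. \qedb

\subsection{Hardness assuming only $\mathrm{P}\ne\mathrm{NP}$}
We have not obtained an almost linear gap by a polynomial-time reduction. A smaller gap follows from Lemma 2.

\textbf{Proposition 3:} For every fixed $0<\varepsilon<1$, it is NP-hard to approximate $\tau$ within $2^{(\log n)^{1-\varepsilon}}$, even for one target and maximum degree three.

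\emph{Proof:} Consider a conjunction of clauses, each a disjunction of terms, each term a nonempty conjunction of unnegated inputs. Let $N$ be the number of input occurrences, and let $\kappa$ be the least number of true inputs in a satisfying assignment. Approximating $\kappa$ within $2^{(\log N)^{1-\varepsilon/2}}$ is NP-hard \cite{DS}.

Create a variable for each clause and a block of $2N$ variables for each input. The root has one rule, whose tail is the set of clause variables. A clause variable has one rule for each of its terms, whose tail is the union of the blocks of that term. Each block variable has one rule, whose tail consists of $N$ private variables. These have rules with empty tails.

In a closed set, the root takes its own rule, so all clause variables are forward. The inputs in their chosen terms form a satisfying assignment. There are at most $N$ clause rules, so each block of such an input has at least $N$ forward variables. Hence the closed set has size at least $N^2\kappa$. Conversely, an optimal assignment gives a derivation whose used rules have total size $O(N^2\kappa)$. Lemma 2 gives $n=O(N^3)$ and
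\[
N^2\kappa\le\tau\le O(N^2\kappa\log N),
\]
which proves the claim. \qedb

\subsection{Uncertain susceptances and other extensions}
An operator may require protection for every $\bb$ in a nonempty open set of positive vectors. Such a set contains a generic vector, so at least $\tau$ meters are needed. The small solution in Theorem 2 works for all positive $\bb$. The same gap therefore holds for this robust problem.

The variants with phasor measurement units and with incremental protection in \cite{BZ} contain the basic problem as a special case. They inherit Corollary 1.

\section{Conclusions}
Unless $\mathrm{NP}\subseteq\mathrm{QP}$, the best polynomial-time approximation ratio for meter protection with generic susceptances lies between $n/2^{(\log n)^{1-\gamma}}$ and $\lceil n/\log n\rceil$. The lower bound already holds for one bus in a network of degree three. Under the same assumption, any guarantee that explains the good performance of pruning on test systems must use further structure. Whether planarity provides enough structure is left open.

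\appendix[Construction of generic susceptances]
Gurjar and Thierauf \cite{GT} give the following hitting set. In time quasi-polynomial in $N$, one can list integer points $\mathbf h^1,\dots,\mathbf h^p$ such that every nonzero polynomial $\det(\sum_iz_i\mathbf M_i)$ is nonzero at one of them. Here there are at most $N$ variables, and the $\mathbf M_i$ are rational square matrices of order at most $N$ and rank at most one. Every minor of $\bH=\mathbf B\operatorname{diag}(\bb)\mathbf A^{\top}$ has this form with $N=(n+1)^2$.

Let $\ell_1,\dots,\ell_p$ be the Lagrange polynomials for the nodes $1,\dots,p$. For each line $e$, put
\[
b_e(x)=\prod_{j=1}^p(x-j)+p!\sum_{j=1}^ph_e^j\,\ell_j(x).
\]
This polynomial is monic with integer coefficients, and $\bb(j)=p!\,\mathbf h^j$. Minors are homogeneous, so each nonzero minor becomes a nonzero integer polynomial in $x$.

Let $B$ bound the sum of the absolute values of the coefficients of each $b_e$. The coefficients of the minors and of the $b_e$ are then at most $B'=n!(nB)^n$ in absolute value. By Cauchy's bound, $B'+2$ exceeds all their real roots. Hence $\bb(B'+2)$ is positive and generic. Its bit length and construction time are quasi-polynomial in $n$.

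\end{document}
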